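# Which Fisher-Bingham distributions are closed-form normalizing flows?

Claude

*Autonomous unpublished manuscript*

## Abstract

The Fisher-Bingham distributions are the basic exponential family on the sphere, but exact normalizing flows given by formulas are known for very few of them. We show that this cannot be repaired by a better architecture. Call a map closed-form if it is built from arithmetic, exponentials, logarithms, trigonometric functions and implicit inversion, with arbitrary constants. Let $Q$ be a real polynomial on the 2-sphere, or a real trigonometric polynomial on a torus of any dimension. We prove that a closed-form map with Jacobian proportional to $e^Q$ exists on some open set if and only if $Q$ has a continuous rotational symmetry. In particular, no closed-form flow of any depth produces a Kent distribution with nonzero ovalness.

We also treat Fisher-Bingham distributions in every embedding dimension $D\ge3$. A fixed finite architecture of this kind, with trigonometric functions used on bounded ranges, can be exact at infinitely many concentrations of a given shape in precisely two cases: the von Mises-Fisher distribution in odd $D$, and the complex Bingham distribution. Our main tool is a Liouville theorem for linear partial differential equations, and hence for multiple integrals, that allows implicitly defined functions.

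## 1 Introduction

Normalizing flows on spheres and tori are used for directional inference and for sampling angular variables [23]. Every smooth positive density on these manifolds is the image of the uniform density under a diffeomorphism [22]. Whether that diffeomorphism can be written down is a different question.

Glüsenkamp [16] raised this question for the most basic targets, the Fisher-Bingham (FB) and angular Gaussian families. He pointed to two members with simple flows, the von Mises-Fisher (vMF) distribution on $S^2$ and the central angular Gaussian. He extended the first to higher dimensions and composed the two into "zoom-linear-project" (ZLP) flows, which imitate the remaining members. It was left unproved that one has to settle for an imitation.

The classical theory of integration in finite terms does not decide this. A flow need not compute a cumulative distribution function, and the Box-Muller map shows that a second dimension can remove a non-elementary integral altogether. A non-elementary normalizing constant is not in itself an obstruction for a single target either, because it can be stored as a weight. One has to exclude every solution of the underdetermined equation $\det D\Phi=c\,e^Q$, including solutions evaluated by root finding.

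In the following we prove a Liouville theorem that is strong enough for this (section 3.1). It shows that on $S^2$ and on tori a polynomial energy admits a closed-form flow locally only if it has a continuous symmetry (section 3.2). This holds for every parameter value. We then determine, for all $D\ge3$, the FB shapes that one finite closed-form architecture can represent across concentrations (section 3.3). The list contains one family beyond those in [16]. Table 1 collects the results.

## 2 The Fisher-Bingham and polynomial families

Let $M$ be a sphere $S^{D-1}\subset\mathbb R^D$ or a torus $T^n$, with uniform probability measure $\sigma$. Let $Q$ be a real polynomial on the sphere or a real trigonometric polynomial on the torus. We consider the densities
$$p_\kappa=\frac{e^{\kappa Q}}{Z(\kappa)},\qquad Z(\kappa)=\int_M e^{\kappa Q}\,d\sigma ,$$
and write $p=p_1$. The FB family has $Q(x)=x^TAx+b\cdot x$ with $A$ symmetric. Scalar $A$ gives the vMF distribution, and $b=0$ gives the Bingham distribution. If $b=0$ and all eigenvalues of $A$ have even multiplicity, one obtains the complex Bingham distribution [20].

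On $S^2$, the vMF, Watson and small-circle distributions have an axis of symmetry. The Kent distribution [19], with $Q=\gamma x_3+\beta(x_1^2-x_2^2)$, has none when the ovalness $\beta$ is nonzero.

## 3 Closed-form normalizing flows

We describe a flow by its normalizing map $\Phi$, which pushes $p\,\sigma$ to $\sigma$. Thus
$$|\operatorname{Jac}\Phi|=p. \tag{1}$$
The classes below are closed under inversion, so the direction does not matter.

A holomorphic germ $f(x)$ is **closed-form** if $f=u_1$ for holomorphic germs $u_1,\dots,u_r$ that satisfy
$$P_i(x,u_1,\dots,u_r,e^{u_1},\dots,e^{u_r})=0,\qquad i=1,\dots,r. \tag{2}$$
Here the $P_i$ are complex polynomials, and the Jacobian of the system with respect to $u$ must not vanish identically along the solution. On an algebraic variety, $x$ denotes algebraic local coordinates. Such functions are also called exponentially algebraic. They include the elementary functions and their local inverses.

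A map is **definable** if its graph is described by a first-order formula, with real constants, in
$$\mathcal R=(\mathbb R,+,\cdot,<,\exp,\sin|_{[0,\pi]}).$$
This class is closed under composition, finite case distinctions, differentiation and inversion. It contains splines, Möbius maps, coupling layers with ReLU, tanh or softplus networks, and all ZLP flows in odd $D$. We use two known facts [12, 13, 14, 18].

* $\mathcal R$ is o-minimal. In particular, an infinite definable subset of $\mathbb R$ contains an interval, and a definable set is null if and only if it has empty interior.
* A definable function on an open set is closed-form near each point of a dense open subset.

An **architecture** is a family of maps $\Phi_a:M\to M$, with weights $a\in\mathbb R^N$, that is definable jointly in $(x,a)$. It **represents** $p$ if some $\Phi_a$ is a $C^1$ diffeomorphism between open sets of full measure that satisfies (1).

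A **piecewise flow** for $p$ is a map that pushes $p\,\sigma$ to $\sigma$, is injective off a null set, and is definable on each of countably many definable sets that cover almost all of $M$. This much weaker notion covers invertible programs that use definable operations, rounding and loops, and that halt almost surely.

### 3.1 A Liouville theorem for multiple integrals

Let $K$ be a function field over $\mathbb C$ with $\mathbb C$-derivations $\partial_1,\dots,\partial_n$. We write $\partial$ for any of them, $\Omega_{L/K}$ for Kähler differentials, and $d\log v=dv/v$. Call a finitely generated differential field extension $L/K$ **closed-form** if there are $u_i\in L$ and $v_i\in L^\times$ such that
$$\partial v_i=v_i\,\partial u_i,\qquad \theta_i:=du_i-d\log v_i\quad(1\le i\le r)\ \text{ form a basis of }\Omega_{L/K}. \tag{3}$$

Any finitely many closed-form germs on a variety $X$ lie in such an extension of $\mathbb C(X)$. To see this, concatenate their systems (2) and put $L=\mathbb C(X)(u,e^u)$. Differentiating (2) shows that $L$ is stable under the $\partial$ and that the forms $du_i-d\log e^{u_i}$ span $\Omega_{L/K}$. A subset of them is then a basis.

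**Theorem 3.1 (Reduction to logarithms).** *Let $L/K$ be closed-form. There are nonzero $a_1,\dots,a_m$ in the algebraic closure $\overline K$ and a $K$-linear map*
$$\pi:L\to\overline K[\ell_1,\dots,\ell_m],\qquad \partial\ell_i=\partial a_i/a_i,$$
*which commutes with every $\partial$ and satisfies $\pi(1)=1$. The $\ell_i$ are indeterminates.*

The proof is in appendix A. Applying $\pi$ to a solution gives the following consequence. If an inhomogeneous linear system of partial differential equations with algebraic coefficients has a closed-form solution, then it has one that is a polynomial in logarithms of algebraic functions, with algebraic coefficients. This applies to $d\eta=\omega$ for an algebraic form $\omega$ of any degree. For integrands containing an exponential, Hodge theory turns it into a topological test.

**Theorem 3.2 (Periods obstruct closed-form primitives).** *Let $X$ be a smooth connected complex projective variety of dimension $n$, let $Q:X\to\mathbb P^1$ be a nonconstant morphism, and put $X^\circ=Q^{-1}(\mathbb C)$. Let $\omega$ be a rational $n$-form that is holomorphic on $X^\circ$. Suppose that on some nonempty open set $e^Q\omega=d\eta$, where $\eta$ has closed-form coefficients. Then $\int_\Gamma e^Q\omega=0$ for every compact $n$-cycle $\Gamma$ in $X^\circ$.*

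The proof is in appendix B.

### 3.2 The local obstruction: the Kent distribution

A solution of (1) gives a primitive of $e^Q\sigma$, while the integral of $e^Q\sigma$ over $M$ is positive. By Theorem 3.2, it therefore suffices to locate the poles of $\sigma$ on a complex compactification of $M$.

**Theorem 3.3 (Closed-form flows need a symmetry).** *Let $Q$ be a real polynomial on $M=S^2$, or a real trigonometric polynomial on $M=T^n$. The following are equivalent.*

* *(a) $Q$ is invariant under a nontrivial one-parameter group of rotations of $M$. On the torus these are shifts of the angles.*
* *(b) $p$ has a piecewise flow.*
* *(c) Some closed-form map from a nonempty open subset of $M$ to $M$ has Jacobian $c\,e^Q$ for a constant $c\neq0$.*

*On $S^n$ with $n\ge2$, both (b) and (c) fail if $Q$ has degree $m\ge n$ and its top-degree part vanishes transversally on the complex projective quadric $\sum x_i^2=0$. This holds for generic $Q$ of such a degree.*

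The proof is in appendix C. The theorem covers every Kent distribution with $\beta\ne0$ and every Bingham distribution on $S^2$ with distinct eigenvalues. No ZLP density agrees with one of these on any open set, whatever its depth and weights. On tori it covers products of non-uniform von Mises distributions, which therefore have no Box-Muller transform. It also covers the XY model on any finite graph in a nonzero uniform field.

### 3.3 The global obstruction: varying the concentration

Targets with a symmetry pass the local test, and Theorem 3.3 does not address quadratic $Q$ for $D\ge4$. A conditional flow, however, has to serve many concentrations with one architecture. This gives a second obstruction.

**Theorem 3.4 (Density of states).** *Let $Q$ be a nonconstant real polynomial on $S^{D-1}$, $D\ge3$. If one architecture represents $p_\kappa$ for infinitely many real $\kappa$, then the law of $Q$ under $\sigma$ has a piecewise polynomial density.*

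The weights may depend on $\kappa$ in an arbitrary way.

**Theorem 3.5 (Classification).** *Let $D\ge3$ and $Q=x^TAx+b\cdot x$. Some architecture represents $p_\kappa$ for infinitely many $\kappa$ if and only if*

1. *$D$ is odd and $A$ is scalar, or*
2. *$b=0$ and every eigenvalue of $A$ has even multiplicity.*

*In these cases one architecture represents every $p_\kappa$ by a diffeomorphism of the whole sphere. For $D=3$ and a polynomial $Q$ of any degree, such an architecture exists if and only if $Q$ is affine on the sphere.*

Both proofs are in appendix D. Once constants are treated as weights, there are only countably many architectures. Outside the listed cases, $p_\kappa$ is therefore represented by some architecture for at most countably many $\kappa$.

| Target | Piecewise flow | One architecture for all $\kappa$ |
|---|---|---|
| vMF, odd $D\ge3$ | yes | yes |
| Complex Bingham, even $D\ge4$ | yes | yes |
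| Non-uniform vMF, even $D\ge4$ | yes | no |
| Axially symmetric FB other than vMF, $D=3$ | yes | no |
| All other FB in $D=3$, including Kent with $\beta\neq0$ | no | no |
| All other FB in $D\ge4$ | not decided in general | no |

*Table 1: Exact closed-form flows in the Fisher-Bingham family.*

## 4 Related Work

Flows on spheres and tori were developed in [23]. The vMF flow in Theorem 3.5 is the "Fisher zoom" of [16]. Our complex Bingham flow applies Rosenblatt's triangular map [26] in the simplex coordinates of [20], and we check that it is smooth on the whole sphere. Expressivity results such as [21, 28] study particular classes of layers. The obstructions here apply to all closed-form layers at once.

Liouville's theorem was extended to 1-forms in several variables by Caviness and Rothstein [5]; see Chen, Cox and Wang [6] for a recent treatment of differential forms. Davenport and Singer [8] showed that an inhomogeneous linear ordinary differential equation with an elementary solution has one that is polynomial in logarithms. Theorem 3.1 extends that statement to partial differential equations and to implicit functions. The difficulty in the second extension is that there is no tower of fields to descend.

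Implicit functions of one variable were treated by Risch [24] and recently by Jaoui and Kirby [17], who show that the error function and Bessel functions of order outside $\mathbb Z+\frac12$ are not closed-form. Their integration theorems concern ordinary equations, whose solutions depend on finitely many constants. In dimension two or more, the solutions of (1) depend on arbitrary functions. Step 2 of appendix D.1 is a concrete form of their Theorem B. We also rely on the lemmas of Ax [2] and Rosenlicht [25].

The piecewise polynomial densities in Theorem 3.4 are familiar from Archimedes' theorem and from the Duistermaat-Heckman theorem [15].

## 5 Summary and Discussion

On the 2-sphere, an FB distribution without an axis of symmetry has no closed-form flow, even locally. Within closed-form architectures, the imitation constructed in [16] cannot be made exact. In any dimension $D\geq 3$, the only FB shapes with an exact architecture at all concentrations are the vMF distribution in odd $D$ and the complex Bingham distribution.

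These results concern exact, invertible transport. They do not limit approximation or rejection sampling. Nor do they cover layers that call quadrature, differential equation solvers, or special functions such as the error function.

Two questions remain open. We have not excluded countably many exceptional concentrations for shapes, such as the Watson shape, that are covered by Theorem 3.5 alone. We have also not classified piecewise flows for $D\ge4$.

## Appendix A: Proof of Theorem 3.1

We use induction on $r$. If the $u_i$ are algebraically dependent, we find a divisor along which one can take constant terms, and this lowers $r$. If they are independent, we expand at $u=\infty$.

For a derivation $\delta$ of $L$, put $\theta_i(\delta)=\delta u_i-\delta v_i/v_i$. Then
$$\theta_i([\delta,\delta'])=\delta\,\theta_i(\delta')-\delta'\theta_i(\delta).$$
Let $\delta_1,\dots,\delta_r$ be the $K$-derivations dual to the $\theta_i$. The commutators $[\delta_i,\delta_j]$ and $[\delta_i,\partial]$ are $K$-derivations on which all the $\theta$ vanish. Hence
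$$[\delta_i,\delta_j]=[\delta_i,\partial]=0. \tag{4}$$

### A.1 Three lemmas on differentials

**Lemma A.1 (Ax, Rosenlicht).** *Let $L/k$ be a finitely generated field extension in characteristic zero.*

*(i) Suppose $k$ is algebraically closed in $L$ and $c_j\in k$ are linearly independent over $\mathbb Q$. If $du+\sum c_j\,d\log v_j=0$ in $\Omega_{L/k}$, then $u$ and all $v_j$ lie in $k$.*

*(ii) Let $b_1,\dots,b_s\in\Omega_{L/k}$ be closed. Let $\Delta$ be the space of $k$-derivations on which they vanish, and let $C$ be the field of constants of $\Delta$. Then $C$ is algebraically closed in $L$, and $\Omega_{C/k}$ lies in the $L$-span of the $b_i$. The linear relations among the $b_i$ in $\Omega_{L/C}$ are spanned by relations with coefficients in $C$.*

*Proof.* Part (i) is [25, Proposition 4]. In (ii), a field of constants is relatively algebraically closed, and the statement on the span is linear duality. For $\delta\in\Delta$, Cartan's formula shows that the Lie derivative along $\delta$ kills each $b_i$ in $\Omega_{L/C}$. The space of relations is therefore stable under $\delta$, so its reduced echelon basis has entries in $C$. ∎

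**Lemma A.2.** *If the forms $du_i-d\log v_i$ are linearly dependent in $\Omega_{L/k}$, then so are the forms $\lambda\,du_i-d\log v_i$, for every $\lambda\in k$.*

*Proof.* Apply Lemma A.1(ii) to $\theta_i=du_i-d\log v_i$. Expand the coefficients of each $C$-linear relation in a basis over $\mathbb Q$. By (i), the relations in $\Omega_{L/C}$ are spanned by the lattice
$$\Lambda=\Big\{w\in\mathbb Z^s:\ \sum w_iu_i\in C,\ \prod v_i^{w_i}\in C\Big\}.$$
The map $w\mapsto\sum w_i\theta_i$ sends $\Lambda\otimes L$ onto $\Omega_{C/k}\otimes L$, by (ii). It has a kernel by hypothesis. Thus $\operatorname{rank}\Lambda>\operatorname{trdeg}(C/k)$. For $w\in\Lambda$, all the forms $\sum w_i(\lambda\,du_i-d\log v_i)$ lie in $\Omega_{C/k}$, so they satisfy a nontrivial relation. ∎

**Lemma A.3.** *Assume (3), and suppose the $u_i$ are algebraically dependent over $K$. Then there are a divisorial valuation $\nu$ of $L$, trivial on $K(u)$, and an integer $\lambda$ such that*
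$$\Theta(\lambda)=\bigwedge_{i=1}^r(\lambda\,du_i-d\log v_i)$$
*has a pole along $\nu$.*

*Proof.* Let $k$ be an intermediate field that is algebraically closed in $L$. Let $\mathrm{Log}_k\subset\Omega_{L/K}$ be the $k$-span of $d\log L^\times$. By Lemma A.1(i), an element of $\mathrm{Log}_k$ that vanishes in $\Omega_{L/k}$ lies in $\Omega_{k/K}$.

Regard $\lambda$ as a variable, and consider identities
$$c\,\lambda^N\Theta(\lambda)=\bigwedge_{i=1}^r(\lambda a_i-b_i) \tag{5}$$
of the following kind: $K(u)\subset k\subsetneq L$ with $k$ algebraically closed in $L$, $c\in k^\times$, $N\ge0$, the $a_i$ lie in and span $\Omega_{k/K}$, and $b_i\in\mathrm{Log}_k$. One exists with $N=0$ and $k$ the algebraic closure of $K(u)$ in $L$. Since $\Theta(1)\ne0$, we always have $N\le r$. Choose $N$ maximal.

After row operations over $k$, we may assume that $a_1,\dots,a_e$ is a basis of $\Omega_{k/K}$ and that $a_i=0$ for $i>e$. Put $d=r-e=\operatorname{trdeg}(L/k)\ge1$.

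Suppose $b_{e+1},\dots,b_r$ were dependent in $\Omega_{L/k}$. They are closed there, and Lemma A.1(ii) gives a field $k\subset C\subsetneq L$. After row operations over $C$, some $j\ge1$ of these forms vanish in $\Omega_{L/C}$ and the others are independent there. These $j$ forms lie in $\mathrm{Log}_C$, hence in $\Omega_{C/K}$, and by (ii) their images span $\Omega_{C/k}$. Multiplying these $j$ rows by $\lambda$ gives an identity (5) for $C$ with exponent $N+j$. This contradicts maximality.

Therefore $\psi=b_{e+1}\wedge\dots\wedge b_r$ is nonzero in $\Omega^d_{L/k}$. It is a $k$-linear combination of wedge products of $d\log$ forms. We claim that it has a pole on a smooth projective model of $L/k$. Embed $k$ in $\mathbb C$. On a small Zariski open set, the class of $\psi$ lies in a Hodge substructure of pure weight $2d$. A nonzero holomorphic $d$-form on the projective model has a nonzero class of weight $d$ there [10]. Since $d\geq1$, the claim follows.

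Let $\nu$ be the valuation of a polar divisor of $\psi$. It is trivial on $k$. The coefficient $\pm a_1\wedge\dots\wedge a_e\wedge\psi$ of $\lambda^e$ in (5) has a pole along $\nu$. Hence $\Theta(\lambda)$ has a pole for some integer $\lambda$. ∎

### A.2 The dependent case

Take $\nu$ from Lemma A.3, with valuation ring $\mathcal O$, maximal ideal $\mathfrak m=(z)$ and residue field $E$. Let $x_1,\dots,x_{r-1}$ lift a transcendence basis of $E/K$. The logarithmic differentials are the free $\mathcal O$-module on $dz/z,dx_1,\dots,dx_{r-1}$. This module contains all $du_i$ and $d\log v_i$.

Since $\Theta(\lambda)$ has a pole, some $\nu(v_i)$ is nonzero. Change the pairs $(u_i,v_i)$ by a matrix in $GL_r(\mathbb Z)$ so that $\nu(v_i)=0$ for $i<r$ and $\nu(v_r)=m>0$. Then
$$\operatorname{Res}_\nu\Theta(\lambda)=\pm m\bigwedge_{i<r}(\lambda\,d\bar u_i-d\log\bar v_i).$$
This is nonzero for some $\lambda$, so by Lemma A.2 it is nonzero for $\lambda=1$. The $\theta_i$ are thus an $\mathcal O$-basis of the logarithmic differentials. Consequently the $\delta_i$ preserve $\mathcal O$ and $\mathfrak m$.

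Let $\partial^0$ be the extension of $\partial|_K$ that kills $z$ and the $x_j$. It preserves $\mathcal O$ and $\mathfrak m$, because $\mathcal O$ is unramified over $K(x)[z]_{(z)}$. Hence
$$\partial=\partial^0-\sum_i\theta_i(\partial^0)\,\delta_i$$
preserves them too. The derivations $\partial$ descend to $E$, and the pairs $(\bar u_i,\bar v_i)_{i<r}$ show that $E/K$ is closed-form with $r-1$ pairs.

The derivation induced by $\delta_r$ on $E$ is killed by the basis $\bar\theta_1,\dots,\bar\theta_{r-1}$, so $\delta_r\mathcal O\subset\mathfrak m$. From $\theta_r(\delta_r)=1$ we get $\delta_rz/z\equiv-1/m$ modulo $\mathfrak m$. Thus $\delta_r$ acts on $\mathfrak m^{-j}/\mathfrak m^{-j+1}$ as the scalar $j/m$.

It follows that $L/\mathfrak m$ is a direct sum of eigenspaces of $\delta_r$, and that the eigenspace for zero is $\mathcal O/\mathfrak m=E$. Projection onto it defines a $K$-linear map $L\to E$ that fixes $1$. By (4), this map commutes with every $\partial$. Composing it with the map for $E/K$ given by induction settles this case.

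### A.3 The independent case

Now $u_1,\dots,u_r$ is a transcendence basis of $L/K$. If $r=0$, embed $L$ in $\overline K$. Otherwise choose positive reals $\gamma_i$ that are independent over $\mathbb Q$, and let $G$ be their $\mathbb Q$-span. The Hahn series field $\overline K((s^G))$ is algebraically closed. Hence $u_i\mapsto s^{-\gamma_i}$ extends to a $K$-embedding $\iota_0$ of $L$ into it. The derivation $\partial/\partial u_i$ corresponds to termwise differentiation, so it raises the order in $s$ by at least $\gamma_i$.

Let $a_is^{n_i}$ be the leading term of $\iota_0(v_i)$. Put $R=\overline K[\ell_1,\dots,\ell_r]$ with $\partial\ell_i=\partial a_i/a_i$, and let $\partial$ act coefficientwise on $R((s^G))$. For an $r$-tuple $h$ of series of order at least zero, the Taylor sum
$$\iota_h(f)=\sum_{\alpha\in\mathbb N^r}\iota_0(\partial_u^\alpha f)\,\frac{h^\alpha}{\alpha!}$$
converges in the order topology. It defines a $K$-algebra homomorphism $L\to R((s^G))$ with
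$$\iota_h(u_i)=s^{-\gamma_i}+h_i,\qquad \iota_h(v_i)=a_is^{n_i}\big(1+\varepsilon_i(h)\big).$$
Here $\varepsilon_i(h)$ has positive order, and
$$\operatorname{ord}\big(\varepsilon_i(h)-\varepsilon_i(h')\big)\ge\operatorname{ord}(h-h')+\min_j\gamma_j .$$
By contraction, the system $h_i=\ell_i+\log(1+\varepsilon_i(h))$ has a solution $h$.

For $\iota=\iota_h$ we then have $\partial\iota(u_i)=\partial\iota(v_i)/\iota(v_i)$. So $\partial\iota-\iota\partial$ is a $K$-derivation from $L$ to $R((s^G))$ on which every $\theta_i$ vanishes. It is therefore zero. Let $\pi(f)$ be the coefficient of $s^0$ in $\iota(f)$. This map has the required properties. ∎

## Appendix B: Proof of Theorem 3.2

We use three published results.

* **Regularity** [9]. The de Rham cohomology of a smooth variety over $\mathbb C(q)$, with its Gauss-Manin connection, is a regular singular differential module.
* **Weights** [10, 27]. The cohomology of an admissible variation of mixed Hodge structure on a smooth variety $Y$ carries a mixed Hodge structure, compatibly with long exact sequences. The group $H^i(Y,\mathbb Q)$ has weights at least $i$. A nonzero holomorphic form on a smooth compactification has a nonzero class on $Y$.
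* **Local invariant cycles** [3, Corollaire 6.2.9]. Let $Q$ be a projective map from a smooth variety to a curve, smooth over a dense Zariski open subset with inclusion $j$. Then $R^iQ_*\mathbb C\to j_*j^*R^iQ_*\mathbb C$ is surjective.

**Step 1: reduction to logarithms.** Put $K=\mathbb C(X)$, $q=Q$ and $d=n-1$. Complete $q$ to a transcendence basis $q,x_1,\dots,x_d$, with dual derivations $\partial_q,\partial_1,\dots,\partial_d$. Write $\omega=f\,dq\wedge dx$, where $dx=dx_1\wedge\dots\wedge dx_d$. Up to sign, the coefficients $g_i$ of $e^{-Q}\eta$ satisfy
$$f=(\partial_q+1)g_0+\sum_{i=1}^d\partial_ig_i. \tag{6}$$
This is a linear equation over $K$. By Theorem 3.1 it has a solution in $R=K'[\ell_1,\dots,\ell_m]$, where $K'/K$ is finite and contains the $a_i$.

For a differential $K$-algebra $B$, put $H(B)=B/\sum_{i=1}^d\partial_iB$. With $\partial_q$, this is a differential module over $\mathbb C(q)$. Under $g\mapsto g\,dx$, the module $H(K)$ is the direct limit of the groups $H^d_{\mathrm{dR}}$ of affine open subsets of the generic fibre of $Q$, with their Gauss-Manin connections. The same description applies to $H(K')$, using a model of $K'$.

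**Step 2: a submodule that logarithms do not kill.** Over a dense Zariski open $U\subset\mathbb C$, the groups $H^d(X_q)$ of the fibres form a polarizable variation of Hodge structure. Let $\mathbb T$ be the smallest rational subvariation that contains $H^{d,0}$. It is unchanged when $U$ shrinks. By regularity it defines a differential submodule $T$ of $H^d_{\mathrm{dR}}$ of the generic fibre. The form $f\,dx=\omega/dq$ is holomorphic on smooth fibres, so its class $\alpha$ lies in $T$.

We claim that the natural map $T\to H(K)\to H(R)$ is injective. Let $\xi$ lie in its kernel. The relation expressing this involves finitely many functions. So there is a smooth affine $Y$, étale over $X$, on which the $a_i$ are units and such that, for general $q$, the class $\xi_q$ vanishes in $H^d(Y_q,\mathbb L)$. Here $\mathbb L$ is the local system defined by the connection on polynomials in $\ell$ of degree at most some $N$.

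For $N=1$ this local system underlies the Kummer variation of the units $a_i$, an extension of $\mathbb Q(-1)^m$ by $\mathbb Q$. In general it underlies the $N$-th symmetric power of that variation. Thus $\mathbb L/\mathbb Q$ is an iterated extension of constant variations $\mathbb Q(-j)$ with $j\ge1$, and $H^{d-1}(Y_q,\mathbb L/\mathbb Q)$ has weights at least $d+1$. By the long exact sequence, the kernel of $H^d(Y_q)\to H^d(Y_q,\mathbb L)$ also has weights at least $d+1$. The image of $\xi_q$ in $H^d(Y_q)$ has weight $d$, so it is zero.

After shrinking $U$, the kernels of $H^d(X_q)\to H^d(Y_q)$ form a subvariation $\mathbb K$. It has no $(d,0)$ part, since $Y_q$ dominates every component of a general $X_q$. Its orthogonal complement under a polarization therefore contains $H^{d,0}$, and hence $\mathbb T$. So $\xi_q\in\mathbb T_q\cap\mathbb K_q=0$. This proves the claim, and we regard $T$ as a submodule of $H(R)$.

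**Step 3: removal of the logarithms.** Filter $H(R)/T$ by the degree in $\ell$. Each graded piece is a quotient of a finite sum of copies of $H(K')$. By regularity, every finite-dimensional submodule of $H(R)/T$ is regular singular.

A nonzero element killed by $\partial_q+1$ would span a submodule that is irregular at infinity. Hence $\partial_q+1$ is injective on $H(R)/T$. Equation (6) now shows that $\xi=[g_0]$ lies in $T$ and satisfies $(\partial_q+1)\xi=\alpha$. Shrink $U$ so that $\xi$ has no poles on it. With $\nabla$ the Gauss-Manin connection,
$$e^q\alpha\,dq=\nabla(e^q\xi)\quad\text{on }U. \tag{7}$$

**Step 4: passage to $X^\circ$.** Put $\mathcal F=R^dQ_*\mathbb C$. Constructible sheaves on an affine curve have no cohomology above degree one. The Leray spectral sequence therefore gives an exact sequence
$$0\to H^1(\mathbb C,\mathcal F)\to H^n(X^\circ,\mathbb C)\to H^0(\mathbb C,R^nQ_*\mathbb C).$$
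The holomorphic $n$-form $e^Q\omega$ vanishes on every stratum of every fibre, because these have complex dimension less than $n$. Its class thus restricts to zero on every fibre. Since $Q$ is proper, the class lies in $H^1(\mathbb C,\mathcal F)$. Its restriction to $H^1(U,\mathcal F)$ is represented by $e^q\alpha\,dq$, which is exact by (7).

Let $j:U\to\mathbb C$ be the inclusion. By the local invariant cycle theorem, $\mathcal F\to j_*j^*\mathcal F$ is surjective, and its kernel has finite support. Therefore
$$H^1(\mathbb C,\mathcal F)=H^1(\mathbb C,j_*j^*\mathcal F)\hookrightarrow H^1(U,\mathcal F).$$
So $e^Q\omega$ has zero class on $X^\circ$, and all its periods vanish. ∎

## Appendix C: Proof of Theorem 3.3

On $S^n$, let $\varphi$ be the polar angle in the $(x_1,x_2)$-plane. Then $\sigma$ is a constant multiple of $d\varphi\wedge dx_3\wedge\dots\wedge dx_{n+1}$. On $T^n$ it is a constant multiple of the product of the differentials of the angles. In both cases there are definable coordinates $(\varphi,y)$, with $0<\varphi<2\pi$, in which $\sigma$ is Lebesgue measure on an open set of volume one.

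**(a) implies (b).** After a rotation of the sphere, or a change of angles in $GL_n(\mathbb Z)$, the density $p$ is independent of $\varphi$. The map $(\varphi,y)\mapsto(p(y)\varphi,y)$ sends $p\,\sigma$ to Lebesgue measure on another open set of volume one. Cut each of the two open sets into countably many dyadic cubes. Volume-preserving affine maps stack either collection as slabs that fill the unit cube. Composing one stacking with the inverse of the other gives a piecewise flow. This argument also applies to the vMF distribution in every $D\ge3$.

**(b) implies (c).** Some definable piece has nonempty interior, and $\Phi$ is closed-form on an open subset of it. The Jacobian is not identically zero there, since the image measure is absolutely continuous. So $\Phi$ is a diffeomorphism on a smaller open set. Because $\Phi$ is injective off a null set, the change of variables formula gives (1) there.

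**The remaining assertions.** Assume (c). The coordinates above give $\sigma$ a local closed-form primitive. Its pullback, divided by $c$, is a closed-form primitive of $e^Q\sigma$.

Let $\omega$ be the algebraic extension of $\sigma$ to the complex affine quadric, or to $(\mathbb C^\times)^n$. In each case that we must exclude, we find a smooth projective compactification $X$ on which $Q$ is a morphism and $\omega$ has poles only in $Q^{-1}(\infty)$. Then $M$ is a compact cycle in $X^\circ$ with $\int_Me^Q\omega>0$. This contradicts Theorem 3.2.

### C.1 Tori

Suppose (a) fails. Take any smooth projective compactification on which $Q$ is a morphism. Up to a constant, $\omega=\bigwedge d\log z_i$. Let $\nu$ be the valuation of a polar divisor.

After a monomial change of coordinates, $\nu(z_i)=0$ for $i<n$ and $\nu(z_n)>0$. The residue of $\omega$ is nonzero, so the reductions of $z_1,\dots,z_{n-1}$ are algebraically independent. Write $Q=\sum_jc_j(z_1,\dots,z_{n-1})z_n^j$. Every nonzero $c_j$ then has valuation zero. Since (a) fails, $Q$ depends on $z_n$. Since $Q$ is real, a negative $j$ occurs. Hence $\nu(Q)<0$, as required.

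### C.2 Generic polynomials on $S^n$

Let $\overline S$ be the projective quadric, and let $C_\infty=\{x_0=0\}$ be its section at infinity. The divisor of $\omega$ is $-nC_\infty$. Write $Q=G/x_0^m$ with $G$ homogeneous, and put
$$X^\circ=\{(x,q)\in\overline S\times\mathbb C:\ G=q\,x_0^m\}.$$
This variety is proper over $\mathbb C$, and its part away from $C_\infty$ is the affine quadric.

Near a point with $G=x_0=0$, transversality gives coordinates $(\xi,y,w)$ on $\overline S$ with $Q=\xi/y^m$ and $C_\infty=\{y=0\}$. Then $(q,y,w)$ are coordinates on $X^\circ$, and $\omega$ is a unit times $y^{m-n}\,dq\wedge dy\wedge dw$. So $X^\circ$ is smooth and $\omega$ is holomorphic on it. Compactifying and resolving over $q=\infty$ gives $X$.

### C.3 All asymmetric polynomials on $S^2$

Suppose (a) fails. Keep the notation of C.2, with $m$ the order of the pole of $Q$ along the conic $C_\infty$. Then $G$ has $2m$ zeros on $C_\infty$, counted with multiplicity. The conic has no real points, so these zeros come in conjugate pairs, and each has multiplicity at most $m$.

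We first show that $\omega/dQ$ has no pole on the normalized generic fibre. It has none in the affine part. Let $P\in C_\infty$ be a zero of $G$ of multiplicity $j\le m$. Choose local coordinates $(\xi,y)$ at $P$ with $C_\infty=\{y=0\}$ and $Q=G/y^m$. By the Weierstrass and Puiseux theorems,
$$G=\text{unit}\cdot\prod_{i=1}^j\big(\xi-\xi_i(y)\big),$$
where the $\xi_i$ have complex coefficients and positive order.

A branch of the generic fibre at $P$ is a Puiseux series $\xi(y)$ with coefficients in $\overline{\mathbb C(q)}$ that satisfies $G(\xi(y),y)=qy^m$. Differentiating in $q$ gives $Q_\xi\,\partial_q\xi=1$. On this branch, therefore,
$$\omega/dQ=\text{unit}\cdot\partial_q\xi\,\frac{dy}{y^2}.$$
This form is holomorphic in a uniformizer of the branch if $\mu:=\operatorname{ord}_y\partial_q\xi>1$.

The coefficient of $y^\mu$ in $\xi(y)$ is not a complex constant, so $\operatorname{ord}(\xi-\xi_i)\le\mu$ for all $i$. Hence
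$$m=\sum_{i=1}^j\operatorname{ord}(\xi-\xi_i)\le j\mu\le m\mu .$$
Suppose $\mu\le1$. Then $j=m$ and every $\xi-\xi_i$ has order one. The differences of the $\xi_i$ are thus $O(y)$. Their sum is holomorphic in $y$ and vanishes at zero, so it is $O(y)$ too. Hence each $\xi_i$ is $O(y)$, and $G$ vanishes to order $m$ at $P$. By conjugation it also vanishes to order $m$ at $\bar P$.

The line through $P$ and $\bar P$ is the line at infinity of a family of real parallel planes. Each circle that these planes cut on $S^2$ complexifies to a conic meeting $C_\infty$ transversally, exactly at $P$ and $\bar P$. So $Q$ has no pole on this conic and is constant on it. This gives (a), a contradiction. Thus $\mu>1$ on every branch.

Now obtain $X$ by blowing up points over $C_\infty$ until $Q$ is a morphism. We have shown that no polar component of $\omega$ dominates $\mathbb P^1$.

The polar divisor is also connected. It starts as $C_\infty$, and the support of the divisor of $\omega$ has normal crossings at every stage. Blowing up a point on components of orders $a$ and $b$ creates a component of order $a+b+1$, where $b=0$ if there is only one component. A new polar component therefore meets an old one. Blowing up the intersection of two polar components joins them by a third. So connectedness is preserved.

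The polar divisor thus lies in a single fibre. It contains the strict transform of $C_\infty$, so that fibre is $Q^{-1}(\infty)$. ∎

## Appendix D: Proofs of Theorems 3.4 and 3.5

### D.1 Proof of Theorem 3.4

Let $\rho$ be the density of $Q$ under $\sigma$, so that $Z(\kappa)=\int e^{\kappa t}\rho(t)\,dt$. Off a finite set, $\rho(t)$ is the period of the algebraic form $\sigma/dQ$ over the compact cycle $\{Q=t\}$. By regularity, it satisfies a Fuchsian equation there. After multiplication by a polynomial, the Fuchsian operator kills $\rho$ as a distribution. The entire function $Z$ therefore satisfies a nonzero linear differential equation over $\mathbb C(\kappa)$.

**Step 1: $Z$ is closed-form.** Let $U_a$ be the open set on which $\Phi_a$ is $C^1$. It has full measure. Consider the pairs $(\kappa,c)$, with $c>0$, for which some $a$ has these two properties:

* $|\operatorname{Jac}\Phi_a|=e^{\kappa Q}/c$ on $U_a$;
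* the points with exactly one preimage in $U_a$ are dense.

The set of such pairs is definable. A dense definable set has full measure, so the area formula gives $c=Z(\kappa)$ for each pair. Every represented $\kappa$ occurs. By o-minimality, $Z$ is definable on an interval, and so it is closed-form near some point.

**Step 2: a convergent expansion at infinity.** Let $L/\mathbb C(\kappa)$ be a closed-form field of meromorphic germs containing $Z$. By (4), the $\delta_i$ act as commuting operators on the finite-dimensional complex space of solutions in $L$ of the equation for $Z$. Decompose $Z$ into joint generalized eigenvectors $Z_\chi$. For each $\chi$, choose a joint eigenvector $y_\chi\neq0$ with the same eigenvalues.

All $\delta_i$ kill $y_\chi'/y_\chi$, so this function is algebraic. The quotient $Z_\chi/y_\chi$ lies in
$$N_j=\{f\in L:\ \delta^\alpha f=0\text{ whenever }|\alpha|=j\}$$
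for some $j$. The space $N_1$ is the algebraic closure of $\mathbb C(\kappa)$ in $L$, which is a regular singular differential module. The map $f\mapsto(\delta^\alpha f)_{|\alpha|=j}$ embeds $N_{j+1}/N_j$ in a power of $N_1$. So every $N_j$ is regular singular.

Continue analytically to a neighbourhood of infinity and collect terms. We obtain a finite sum
$$Z(\kappa)=\sum_je^{q_j(\kappa)}F_j(\kappa). \tag{8}$$
The $q_j$ are distinct polynomials in some $\kappa^{1/e}$, without constant term. Each $F_j\ne0$ is a finite sum of terms $\kappa^a(\log\kappa)^b h(1/\kappa)$ with $h$ a convergent power series. The identity holds on the universal cover of a punctured neighbourhood of infinity.

**Step 3: the exponents are real and linear.** Work over the field of convergent Laurent series in $\kappa^{-1/e}$. The terms of (8) generate differential modules with no common simple subquotient, because their exponential parts differ. Hence some differential operator over this field maps $Z$ to $e^{q_j}F_j$. A nonzero regular singular module over this field has a submodule of rank one, so a further operator yields $e^{q_j}\kappa^a$ for some $a$.

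Every derivative of $Z$ is $O(e^{B|\operatorname{Re}\kappa|})$, where $B=\max|Q|$. Thus
$$\operatorname{Re}q_j(\kappa)\le B|\operatorname{Re}\kappa|+O(\log|\kappa|)$$
along every ray of the cover. This excludes powers of $\kappa$ above one. On the rays $\arg\kappa\in\pi/2+\pi\mathbb Z$, it forces the coefficient $c_j$ of $\kappa$ to be real. The highest remaining term would be a multiple of $\kappa^\tau$ with $0<\tau<1$. Its argument advances by $\tau\pi<\pi$ from one such ray to the next, so it would have positive real part on one of them. Hence $q_j=c_j\kappa$.

**Step 4: inversion.** The decomposition (8) is unique and $Z$ is single-valued. So each $F_j$ is single-valued, and hence meromorphic at infinity. For large $\operatorname{Re}\kappa$ it equals a polynomial plus $\int_0^\infty e^{-\kappa t}\phi_j(t)\,dt$, with $\phi_j$ entire of exponential type. By uniqueness of Laplace transforms,
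$$\rho(t)=\sum_{c_j>t}\phi_j(c_j-t)$$
off a finite set. Each piece of $\rho$ is thus an entire solution of a Fuchsian equation. It has polynomial growth, so it is a polynomial. ∎

### D.2 An identity for quadratic energies

Let $Q=x^TAx+b\cdot x$. For large real $s$ and $t$, put
$$a(t)=\int(t-Q)^{-D/2}d\sigma,\qquad g(s)=s+\tfrac14b^T(s-A)^{-1}b,\qquad w(s)=\det(s-A)^{-1/2}.$$

**Lemma D.1.** *For large $s$, we have $a(g(s))\,g'(s)=w(s)$.*

For $b=0$ this is a case of the Cifarelli-Regazzini identity [7]. The proof uses Malmheden's chord argument [1].

*Proof.* Put $B=s-A$ and $\mu=\frac12B^{-1}b$, so that $|\mu|<1$ and $g'(s)=1-|\mu|^2$. On the sphere,
$$g(s)-Q(x)=(x-\mu)^TB(x-\mu).$$
Write $x=\mu+r_+e$ with $|e|=1$, and let $\mu-r_-e$ be the other end of this chord. Then
$$r_+r_-=1-|\mu|^2,\qquad x\cdot e=\tfrac12(r_++r_-),\qquad d\sigma(e)=(x\cdot e)\,r_+^{1-D}\,d\sigma(x).$$
It follows that
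$$a(g(s))\,g'(s)=\int\frac{2r_-}{r_++r_-}\,(e^TBe)^{-D/2}\,d\sigma(e).$$
The weights at $e$ and $-e$ add up to two, so the weight can be replaced by one. What remains is the normalizing integral of the central angular Gaussian [29], which equals $\det B^{-1/2}$. ∎

### D.3 Necessity in Theorem 3.5

A constant $Q$ belongs to the list. Otherwise $\rho$ is piecewise polynomial by Theorem 3.4. Let $c_j$ be its break points. Let $\lambda_i$ be the distinct eigenvalues of $A$, with multiplicities $m_i$. By Lemma D.1, $a$ is algebraic. We also evaluate $a(t)=\int\rho(\tau)(t-\tau)^{-D/2}d\tau$ by repeated integration by parts.

*Even $D\ge4$.* Here $a$ is a rational function plus polynomial multiples of the $\log(t-c_j)$. Since $a$ is algebraic, the logarithms are absent. So $w=(a\circ g)\,g'$ is rational, and every $m_i$ is even.

If $b\ne0$, then $g$ has a simple pole at some $\lambda_i$. Since $a(t)=O(t^{-D/2})$ at infinity, $(a\circ g)\,g'=O((s-\lambda_i)^{D/2-2})$ is bounded near $\lambda_i$. But $w$ has a pole there. Hence $b=0$.

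*Odd $D$.* Here $a$ is a linear combination of powers $(t-c_j)^{k+1/2}$ with $k\in\mathbb Z$. It has an algebraic primitive, and by Lemma D.1 so does $w$. The function $w$ is not rational, because some $m_i$ is odd. Take the normalized trace of the primitive to $\mathbb C(s,w)$, and then its odd part under $w\mapsto-w$. This gives a primitive $Rw$ with $R$ rational:
$$R'-R\sum_i\frac{m_i}{2(s-\lambda_i)}=1.$$
The function $R$ has no pole outside the $\lambda_i$. If it had order $k\le0$ at $\lambda_i$, the left side would have a pole there, because $k-m_i/2\ne0$. So $R$ is a polynomial that vanishes at every $\lambda_i$.

If $R$ has degree $k$, the left side has degree $k-1$, because $k\ne D/2$. Thus $k=1$, and $A$ has only one eigenvalue.

*Arbitrary degree on $S^2$.* By Theorem 3.3, a nonconstant $Q$ equals $P(z)$ for a polynomial $P$ in an axial coordinate $z$. On an interval where $\rho>0$, we have $\rho=\frac12\sum\pm z_i'(t)$, where the $z_i$ are branches of $P^{-1}$. If $\deg P\ge2$, every continuation of this sum tends to zero at infinity, so it is not a nonzero polynomial. By Theorem 3.4, $P$ is affine.

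### D.4 Sufficiency in Theorem 3.5

In case 1, use the Fisher zoom [16, Theorem 3.2] and a rotation. The zoom is a diffeomorphism of the sphere, obtained by matching the distribution functions of the densities proportional to $(1-z^2)^{(D-3)/2}$ and $e^{\kappa|b|z}(1-z^2)^{(D-3)/2}$. For odd $D$ both are elementary jointly in $(z,\kappa)$. The family is therefore definable.

In case 2, identify $\mathbb R^D$ with $\mathbb C^m$ so that $Q=\sum_j\lambda_js_j$, where $s_j=|z_j|^2$ and the $\lambda_j$ may repeat. Under $\sigma$, the vector $s$ is uniform on the simplex, and the phases are uniform and independent of it. Put $R_j=s_j+\dots+s_m$. For $j<m$, define
$$H_j(t)^{m-j}=\int_{s_i\ge0,\ s_{j+1}+\dots+s_m\le t}\exp\Big(\kappa\sum_{i>j}(\lambda_i-\lambda_j)s_i\Big)\,ds_{j+1}\cdots ds_m .$$
The integral is an exponential polynomial in $t$, and it is definable jointly in $(t,\kappa)$. It equals $t^{m-j}$ times a positive analytic function. So $H_j$ is analytic on $[0,1]$, with $H_j(0)=0$ and $H_j'>0$.

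Given $s_1,\dots,s_{j-1}$, the distribution function of $R_{j+1}$ under $p_\kappa$ is $(H_j(t)/H_j(R_j))^{m-j}$. Under $\sigma$ it is $(t/R_j)^{m-j}$. The triangular map
$$\tilde R_1=1,\qquad \tilde R_{j+1}=\tilde R_j\frac{H_j(R_{j+1})}{H_j(R_j)},\qquad \tilde s_j=\tilde R_j-\tilde R_{j+1},\qquad \tilde s_m=\tilde R_m$$
is therefore a bijection of the open simplex that sends the law of $s$ under $p_\kappa$ to the uniform law.

By induction, $\tilde R_j/R_j$ is analytic and positive on the closed simplex. So is
$$\frac{\tilde s_j}{s_j}=\frac{\tilde R_j}{H_j(R_j)}\cdot\frac{H_j(R_j)-H_j(R_{j+1})}{R_j-R_{j+1}}\qquad(j<m),$$
and so is $\tilde s_m/s_m$. Hence $z_j\mapsto z_j\sqrt{\tilde s_j/s_j}$ is a real-analytic map of the whole sphere.

On the set where all $z_j\ne0$, this map is a bijection with Jacobian $p_\kappa$. By continuity its Jacobian is $p_\kappa>0$ everywhere. It is thus a covering of degree one, and so a diffeomorphism. It is definable jointly in $(z,\kappa)$. ∎
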